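# The Second-Order Term in Approximating the Mode of a Determinantal Point Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The most likely batch of $k$ items under a determinantal point process (DPP) is given by the largest $k\times k$ principal minor of its kernel. Bıyık, Wang, Anari and Sadigh approximate this minor within a factor $e^k$, and Nikolov's earlier algorithm achieves $e^{k-O(\log k)}$. We give a randomized polynomial-time algorithm with ratio $\exp(k-\Omega(\sqrt k/\log k))$ for every kernel. We also prove that the ratio $\exp(k-k^{1/2+\varepsilon})$ is unattainable for every $\varepsilon>0$, unless the randomized Exponential Time Hypothesis fails. Under that hypothesis, the best polynomial-time ratio is therefore $\exp(k-k^{1/2+o(1)})$.

## 1 Introduction

DPPs favor subsets whose members are individually valuable and dissimilar from each other [2]. Bıyık, Wang, Anari and Sadigh [1] use this property in active learning, where they choose each batch to be an approximate mode of a DPP. The optimization problem behind their method is the following.

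> **Problem Definition**: We are given a positive semidefinite matrix $L\in\mathbb Q^{N\times N}$ and a batch size $k$. For how small a ratio $R(k)$ can a polynomial-time algorithm find a $k$-set $A$ with $\det L_A\ge \mathrm{OPT}/R(k)$, where $\mathrm{OPT}=\max_{|A|=k}\det L_A$?

Theorem 1 of [1] gives $R(k)=e^k$. Up to polynomial factors, this is the average quality of a batch drawn from the solution of a convex relaxation. We determine how far an efficient algorithm can rise above that average.

Our contributions are:

- A rounding algorithm with ratio $\exp(k-c\sqrt k/\log k)$, for kernels of any size and rank (Theorem 1).
- A reduction that rules out the ratio $\exp(k-k^{1/2+\varepsilon})$ under the randomized Exponential Time Hypothesis, even for kernels of rank at most $k$ (Theorem 2).

## 2 Background

A $k$-DPP gives each $k$-set $A$ probability proportional to $\det L_A$. Write $L=D^\top D$, with columns $D_i$. Then $\det L_A=\mathrm{Vol}^2(\{D_i\}_{i\in A})$. By the Cauchy–Binet formula, the generating polynomial satisfies

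$$g(x):=\sum_{|A|=k}\det L_A\prod_{i\in A}x_i=e_k(X(x)),\qquad X(x):=\sum_i x_iD_iD_i^\top .$$

Here $e_k$ is the $k$th elementary symmetric polynomial of the eigenvalues, which equals the sum of the $k\times k$ principal minors.

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Factorizations, eigenvectors and convex programs are computed to polynomially many bits, and we suppress the resulting negligible errors.

The *randomized Exponential Time Hypothesis* (ETH) [19] states that, for some $c>0$, no bounded-error algorithm decides 3SAT on $n$ clauses in time $O(2^{cn})$.

## 3 Approximating the Mode Beyond $e^k$

We first review the known algorithms and then present ours.

**Greedy Selection.** Repeatedly adding the item that increases the volume most gives ratio $k^{O(k)}$ [4].

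**Convex Relaxation.** Nikolov [3] samples $k$ items independently from a fractional solution and obtains the ratio $k^k/k!$, up to the accuracy of the solver. We use his relaxation. Let $\mu\ge0$ have sum $k$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X(\mu)$. With $\lambda_0=\infty$, there is a unique $0\le j<k$ such that

$$\lambda_j>\bar\lambda:=\frac1{k-j}\sum_{i>j}\lambda_i\ge\lambda_{j+1}.$$

Put $\Gamma(\mu)=\lambda_1\cdots\lambda_j\,\bar\lambda^{k-j}$.

**Fact 1** ([3, Section 4]). *A vector $\mu$ with $\mathrm{OPT}\le e\,\Gamma(\mu)$ can be found in polynomial time.*

**Maximum Coordinate Rounding.** The algorithm of [1] maximizes $\log g$, selects the largest coordinate, and recurses on the conditioned DPP. Each of its $k$ steps costs a factor of at most $e$.

**Related Bounds.** Fodor, Naszódi and Zarnócz [7] improve the corresponding Dvoretzky–Rogers volume bound, by a constant factor in the worst case. Recent papers obtain single-exponential ratios under matroid constraints [8, 9, 10]. For the cardinality constraint, [8, 10] still quote Nikolov's guarantee.

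### 3.1 Sample-and-Reweight Rounding

The Appendix reduces the problem to vectors $v_1,\dots,v_N\in\mathbb R^k$ with a probability distribution $\nu$ such that

$$k\,\mathbb E_{v\sim\nu}\,vv^\top=I,\qquad \|v_i\|^2\le3. \tag{1}$$

Any weights $x\ge0$ can be rounded to a batch of squared volume at least $e^{-k+h(x)}$, where

$$h(x)=k+\log\det\Big(\sum_i x_iv_iv_i^\top\Big)-\sum_i\log(1+x_i).$$

The choice $x=k\nu$ has $h(x)\ge0$ and recovers the ratio $e^k$. We do better by placing part of the weight at random and adapting the rest to the outcome. A similar strategy beats the random assignment in constraint satisfaction [11].

Fix small absolute constants $0<t\le\tau\le1/10$. Let $t_j=\tau$ for $j\le k$, and $t_j=t$ for $k<j\le3k$. For a real function $f$ on the items, put $T_f=k\,\mathbb E_v[f(v)vv^\top]$. The algorithm has four steps.

1. Draw independent items $u_1,\dots,u_{3k}\sim\nu$ and fair bits $\xi_1,\dots,\xi_{3k}\in\{0,1\}$.
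2. For $0\le n\le3k$, set
$$\beta_n=1-\frac1{2k}\sum_{j\le n}\frac{t_j}{1+t_j},\qquad M_n=\beta_nI+\sum_{j\le n}t_j\xi_ju_ju_j^\top,\qquad \rho_n(v)=v^\top M_n^{-1}v .$$
3. For each $n$, maximize the concave quadratic $J_n(f)=k\,\mathbb E_v[f(\rho_n-1)]-2\|T_f\|_F^2$ over $|f|\le1/4$. Give item $v$ the weight $k\nu(v)(\beta_n+f(v))$. Then add $t_j\xi_j$ to the weight of $u_j$ for each $j\le n$.
4. Repeat steps 1–3 $O(k)$ times, and round the weight vector with the largest $h$.

**Theorem 1.** *There are an absolute constant $c>0$ and a randomized polynomial-time algorithm that, for every positive semidefinite $L$ and $2\le k\le N$, returns with probability at least $2/3$ a $k$-set $A$ with*
$$\det L_A\ge \exp\big(-k+c\sqrt k/\log k\big)\cdot\mathrm{OPT}.$$

The proof distinguishes two cases according to $k^2\,\mathbb E\langle v,v'\rangle^4$. If this is at least of order $\sqrt k$, the variance of $\rho_k$ already gives the gain. Otherwise we construct an $f$, bilinear in the random bits, that correlates with $\rho_{3k}$ and has small $T_f$. The full proof is in Appendix A.1.

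## 4 Hardness of Approximating the Mode

**Earlier Reductions.** The problem is NP-hard to approximate within $c^k$ for some $c>1$ [5, 6]. Nikolov [3] conjectured that his ratio is essentially optimal. Matching Theorem 1 requires instances whose log-determinants are controlled up to an additive error near $\sqrt k$.

### 4.1 Recursive Rotated Set Systems

A *set system of order $K$* is an indexed family of subsets $V_\gamma$ of a finite universe $U$, each of density $1/K$. It *tiles* if $K$ of its sets partition $U$.

Let $\mathcal F$ be a finite family of unit vectors in $\mathbb R^r$, with $r$ divisible by $|U|$. We *compose* the system with $\mathcal F$ as follows.

1. Split the coordinates of $\mathbb R^{Kr}$ into equal blocks indexed by $U$. Let $E_\gamma$ be the $r$-dimensional span of the blocks in $V_\gamma$.
2. Draw independent Haar-random isometries $Q_\gamma:\mathbb R^r\to E_\gamma$.
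3. Output the family $\mathcal F'$ of all vectors $Q_\gamma v$ with $v\in\mathcal F$.

If the system tiles and $\mathcal F$ contains an orthonormal basis, then so does $\mathcal F'$. Our reduction starts from a standard basis. It composes once with a system built from Label Cover, and then many times with a system built from partial assignments to a formula.

**Theorem 2.** *Assume the randomized ETH and fix $0<\varepsilon<1/2$. No randomized polynomial-time algorithm approximates the mode of a $k$-DPP within $\exp(k-k^{1/2+\varepsilon})$ for all large $k$. This holds even for kernels of rank at most $k$.*

The proof tracks how much a log-determinant can exceed the benchmark set by random unit vectors. For an unsatisfiable formula, each round multiplies the dimension by $K$, but multiplies our bound on this excess by only $K^{(1+\varepsilon)/2}$.

Several ingredients are borrowed. The set systems follow Feige's partition systems [12], and Label Cover was used for volume maximization in [5]. Random partial assignments, and their analysis through short paths, come from Dinur and Manurangsi [13]. The potential in Lemma 3 is modeled on Gurvits's capacity method [14]. The full proof is in Appendix A.2.

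## 5 Discussion

**Summary.** The ratio $e^k$ can be improved by a factor $\exp(k^{1/2-o(1)})$. Under the randomized ETH, neither the leading term $k$ nor the exponent $1/2$ can be improved.

**Limitations.** The saving is located only between $\sqrt k/\log k$ and $k^{1/2+\varepsilon}$. Our constant $c$ is very small, and we claim no practical advantage over greedy selection. The hard instances have $N$ superpolynomial in $k$, and the reduction does not establish NP-hardness.

**Future Work.** Natural next steps are to remove the logarithm from Theorem 1, to derandomize the algorithm, and to weaken the hypothesis of Theorem 2.

## References

1. E. Bıyık, K. Wang, N. Anari, D. Sadigh. Batch active learning using determinantal point processes. arXiv:1906.07975.
2. A. Kulesza, B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.
3. A. Nikolov. Randomized rounding for the largest simplex problem. STOC 2015; arXiv:1412.0036.
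4. A. Çivril, M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoret. Comput. Sci.*, 2009.
5. A. Çivril, M. Magdon-Ismail. Exponential inapproximability of selecting a maximum volume sub-matrix. *Algorithmica*, 2013.
6. M. Di Summa, F. Eisenbrand, Y. Faenza, C. Moldenhauer. On largest volume simplices and sub-determinants. SODA 2015.
7. F. Fodor, M. Naszódi, T. Zarnócz. On the volume bound in the Dvoretzky–Rogers lemma. arXiv:1804.03444.
8. N. Bansal, Y. Xu. Efficient algorithms for subdeterminant maximization under partition matroids. arXiv:2609.18103.
9. Y. Sun, J. Vondrák. Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407.
10. A. Laddha. An $e^{2d}$-approximation algorithm for determinant maximization under matroid constraints. arXiv:2612.36209.
11. B. Barak et al. Beating the random assignment on constraint satisfaction problems of bounded degree. APPROX 2015.
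12. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
13. I. Dinur, P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867.
14. L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.*, 2008.
15. I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
16. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
17. L. Khachiyan. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.*, 1996.
18. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
19. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

## Appendix

### A.1 Details of Sample-and-Reweight Rounding

**Rounding a Weight Vector**

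**Lemma 1.** *Given rational $x\ge0$, one can find in polynomial time a $k$-set $A$ with $\det L_A\ge g(x)/\prod_i(1+x_i)$.*

*Proof.* Put $p_i=x_i/(1+x_i)$ and $P=\mathrm{diag}(p)$. The right side equals
$$\sum_{|A|=k}\det L_A\prod_{i\in A}p_i\prod_{i\notin A}(1-p_i).$$
This is the coefficient of $y^k$ in $\det(I-P+yPL)$, so it can be computed by interpolation. It is affine in each $p_i$, so we can move the coordinates to $\{0,1\}$ one at a time without decreasing it. If the value is positive, the final vector indicates the required set. Otherwise any $k$-set works. ∎

**The Isotropic Case**

**Proposition 2.** *Assume (1) and let $k$ be large. With probability at least $1/(2k+1)$, steps 1–3 produce an $x$ with $h(x)=\Omega(\sqrt k/\log k)$. Every $x$ they produce satisfies $x\ge k\nu/2$.*

*Proof.* Since $0.85\le\beta_n\le1$, we have $x\ge k\nu/2$, $\|M_n^{-1}\|\le1.2$ and $|\rho_n-1|\le3$.

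Below, $a,b,v,v'$ are fresh independent samples from $\nu$, and $\mathbb E$ without a subscript averages over everything. Put $\sigma_j=2\xi_j-1$ and define
$$H_n=k+\log\det M_n-k\beta_n-\sum_{j\le n}\xi_j\log(1+t_j),\qquad V_n=H_n+\max_{|f|\le1/4}J_n(f),$$
$$\Delta_n=k\,\mathbb E_v(\rho_n-1)^2,\qquad \kappa=k^2\,\mathbb E\langle v,v'\rangle^4,\qquad B=1+\max_n\mathbb EV_n .$$
Note that $B\ge1$, because $V_0\ge H_0=0$.

The weights in step 3 have matrix $M_n+T_f$, where $\|T_f\|\le1/4$. They satisfy
$$\sum_i\log(1+x_i)\le k\beta_n+k\,\mathbb E_vf+\sum_{j\le n}\xi_j\log(1+t_j).$$
Apply the inequality $\log(1+y)\ge y-y^2$, valid for $|y|\le1/2$, to the eigenvalues of $M_n^{-1/2}T_fM_n^{-1/2}$. This gives $h(x)\ge V_n$. Also $h(x)\le2k$, by AM–GM and $\operatorname{tr}(M_n+T_f)\le2.15k$.

For the best $n$ we therefore have $V_n\ge B-2$ with probability at least $1/(2k+1)$. It remains to prove $B=\Omega(\sqrt k/\log k)$.

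*Step 1: the expected gain from reweighting is $O(B)$.* For every $f$,
$$\|T_f\|_F^2=k^2\,\mathbb E_{v,v'}f(v)f(v')\langle v,v'\rangle^2\le k^2\,\mathbb E_{v,v'}f(v)^2\langle v,v'\rangle^2\le3k\,\mathbb E_vf^2. \tag{2}$$
Taking $f=(\rho_n-1)/12$ gives $V_n-H_n\ge\Delta_n/24$.

Let $s=t_{n+1}$. The matrix $M_{n+1}$ is obtained by adding $s\xi_{n+1}u_{n+1}u_{n+1}^\top$ and then subtracting $\frac{s}{2k(1+s)}I$. The subtraction lowers the log-determinant by at most $\frac{s}{2k(1+s)}\operatorname{tr}M_n^{-1}+\frac1k$. Since $\operatorname{tr}M_n^{-1}=k\,\mathbb E_v\rho_n$, the conditional expectation of $H_{n+1}-H_n$ is at least
$$\frac12\mathbb E_v\Big[\log\frac{1+s\rho_n}{1+s}-\frac{s(\rho_n-1)}{1+s}\Big]-\frac1k\ \ge\ -\frac{s^2\Delta_n}{2k}-\frac1k\ \ge\ -\frac{V_n-H_n+1}k .$$
Hence $B-\mathbb EH_{n+1}\le(1+1/k)(B-\mathbb EH_n)$. Iterating, for all $n\le3k$,
$$\mathbb E\max_{|f|\le1/4}J_n(f)\le e^3B,\qquad \mathbb E\Delta_n\le24e^3B. \tag{3}$$

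*Step 2: $\kappa=O(B/\tau^2)$.* For $l\le k$, let $R_l=(M_k-\tau\xi_lu_lu_l^\top)^{-1}$ and $\bar R=\mathbb ER_l$. Operator convexity of the inverse gives $\bar R\succeq I/2$. By the Sherman–Morrison formula and Jensen's inequality,
$$\big|\mathbb E[\sigma_l\rho_k(v)\mid v,u_l]\big|=\frac\tau2\,\mathbb E_{R_l}\frac{(v^\top R_lu_l)^2}{1+\tau u_l^\top R_lu_l}\ge\frac\tau4(v^\top\bar Ru_l)^2 .$$
For fixed $v$, functions of the form $\sigma_l\phi(u_l)$ are orthogonal for different $l$, and orthogonal to constants. Bessel's inequality gives
$$\mathbb E\Delta_k\ge \frac{k^2\tau^2}{16}\,\mathbb E(v^\top\bar Rv')^4.$$
With $\Psi=\mathbb Ev^{\otimes4}$, the last expectation is $\langle\Psi,\bar R^{\otimes4}\Psi\rangle\ge\|\Psi\|^2/16=\kappa/(16k^2)$. Now apply (3).

If $\kappa>\sqrt k/24$, we are done. From now on assume $\kappa\le\sqrt k/24$.

*Step 3: many inner products in the metric $R=M_k^{-1}$ are large.* Implicit constants in Steps 3 and 4 do not depend on $\tau$ or $t$. Define
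$$Y(v)=\langle v,a\rangle^2\langle v,b\rangle^2,\qquad q(a,b)=\mathbb E_vY,\qquad q'(a,b)=\mathbb E_v\min(Y,1/k).$$
Then $\mathbb Eq=k^{-2}\,\mathbb E\|v\|^4\ge k^{-2}$. If $Y>1/k$, one of its two factors exceeds $k^{-1/2}$. Hence
$$\mathbb E(q-q')\le2\sqrt k\,\mathbb E\langle v,a\rangle^4\langle v,b\rangle^2\le6\kappa k^{-5/2}\le\frac1{4k^2}.$$
Call $(a,b)$ *good* if $q\ge1/(4k^2)$ and $q'\ge q/2$. Pairs failing these conditions contribute at most $1/(4k^2)$ and $1/(2k^2)$ to $\mathbb Eq$, respectively. So $\mathbb E[q\mathbf 1_{\rm good}]\ge1/(4k^2)$.

Put $S=\sum_{l\le k}\xi_lu_lu_l^\top$ and $s=\tau/\beta_k$. Then $\beta_k\,a^\top Rb=\ell_1+\ell_2$, where
$$\ell_1=\langle a,b\rangle-s\,a^\top Sb,\qquad \ell_2=s^2a^\top S^2(I+sS)^{-1}b .$$

Fix a good pair. The sum $\sum_{l\le k}\min(Y(u_l),1/k)$ has mean $kq'$ and second moment at most $(kq')^2+q'\le9(kq')^2$. By Paley–Zygmund, it is at least $kq/4$ with probability at least $1/36$.

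Given such $u_1,\dots,u_k$, the variable $\ell_1$ is affine in the signs. It satisfies $\mathbb E_\sigma\ell_1^2\ge s^2kq/16$ and $\mathbb E_\sigma\ell_1^4\le3(\mathbb E_\sigma\ell_1^2)^2$. A second application of Paley–Zygmund shows that $|\ell_1|\ge s\sqrt{kq}/6$ with overall probability at least $1/432$.

To bound $\ell_2$, we first note that $\mathbb E\operatorname{tr}S^4=O(k)$. Indeed, a term with $p$ distinct indices has expectation $O(k^{1-p})$. Each index appearing once integrates to $I/(2k)$, and two indices appearing twice each contribute $O(\mathbb E\langle v,v'\rangle^2)=O(1/k)$. Thus $\mathbb E\ell_2^2\le s^4k^{-2}\,\mathbb E\operatorname{tr}S^4=O(s^4/k)$, and
$$\mathbb E\big[q\,\mathbf 1\{|\ell_2|>s\sqrt{kq}/12\}\big]\le\frac{144\,\mathbb E\ell_2^2}{s^2k}=O(\tau^2/k^2).$$

Let $\mathcal E$ be the event that $(a,b)$ is good and $|a^\top Rb|\ge\tau\sqrt{kq}/12$. For small $\tau$, we have shown $\mathbb E[q\mathbf 1_{\mathcal E}]=\Omega(k^{-2})$.

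Next define
$$\tilde q(a,b)=\mathbb E_v\langle v,a\rangle\langle v,b\rangle(v^\top Ra)(v^\top Rb).$$
We have $\mathbb E\|R-I\|_F^2=O(\tau^2k)$. Applying Cauchy–Schwarz in $a$ and in $b$, with $v$ and $R$ fixed, gives
$$\mathbb E|\tilde q-q|=O\big(k^{-2}\,\mathbb E\|(R-I)v\|\big)=O(\tau k^{-2}).$$
Fix $\tau$ small enough that $\mathbb E[|\tilde q|\mathbf 1_{\mathcal E}]=\Omega(k^{-2})$. Set
$$\omega(a,b)=\frac{\operatorname{sign}\big((a^\top Rb)\,\tilde q\big)}{2k\sqrt q}$$
on good pairs, and $\omega=0$ elsewhere. Then $|\omega|\le1$ and
$$\mathbb E\big[\omega\,(a^\top Rb)\,\tilde q\big]\ge\frac{\tau}{24\sqrt k}\,\mathbb E[|\tilde q|\mathbf 1_{\mathcal E}]=\Omega(\tau k^{-5/2}). \tag{4}$$

*Step 4: a bilinear reweighting.* Let
$$f(v)=\sum_{k<i\le2k<j\le3k}\sigma_i\sigma_j\,\omega(u_i,u_j)\langle v,u_i\rangle\langle v,u_j\rangle .$$
It has mean zero. Orthogonality of the sign products, $|\omega|\le1$ and (1) give
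$$\mathbb E\|T_f\|_F^2\le k^4\,\mathbb E\langle v,v'\rangle^2\langle v,a\rangle\langle v',a\rangle\langle v,b\rangle\langle v',b\rangle=\kappa. \tag{5}$$

Consider one term, with $u_i=a$ and $u_j=b$. Let $R'$ be the inverse of $M_{3k}$ with summands $i$ and $j$ deleted. The pair $(R,R')$ is independent of $(a,b,v)$, and $\mathbb E\|R'-R\|_F=O(t\sqrt k)$.

Write $Z_{xy}=x^\top R'y$ and $\alpha_x=t/(1+tZ_{xx})$. The Woodbury formula gives
$$4\,\mathbb E_{\sigma_i,\sigma_j}[\sigma_i\sigma_j\rho_{3k}(v)]=\frac{\alpha_a\alpha_b\big[2Z_{va}Z_{vb}Z_{ab}-Z_{ab}^2(\alpha_aZ_{va}^2+\alpha_bZ_{vb}^2)\big]}{1-\alpha_a\alpha_bZ_{ab}^2}.$$
This equals
$$2t^2Z_{va}Z_{vb}Z_{ab}+O(t^3)\big(|Z_{va}Z_{vb}Z_{ab}|+Z_{ab}^2Z_{va}^2+Z_{ab}^2Z_{vb}^2\big).$$

For a function $\Xi(v,a,b)$, put $\|\Xi\|_*=\mathbb E_{a,b}(\mathbb E_v\Xi^2)^{1/2}$. By Cauchy–Schwarz in $v$ and the definition of $\omega$,
$$\mathbb E_{v,a,b}\big|\omega\langle v,a\rangle\langle v,b\rangle\,\Xi\big|\le\frac{\|\Xi\|_*}{2k}.$$
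For symmetric $R_1,R_2,R_3$, Cauchy–Schwarz and (1) give
$$\big\|(a^\top R_1b)(v^\top R_2a)(v^\top R_3b)\big\|_*\le\sqrt3\,k^{-5/2}\|R_1\|_F\|R_2\|_F\|R_3\|,$$
and the same holds with the roles of $R_2$ and $R_3$ exchanged.

Thus $\|Z_{va}Z_{vb}Z_{ab}\|_*=O(k^{-3/2})$. Replacing $R'$ by $R$, one factor at a time, changes this product by $O(tk^{-3/2})$ in expected norm. Also $\|Z_{ab}^2Z_{va}^2\|_*=O(k^{-3/2})$, because $\mathbb E_vZ_{va}^4$ and $\mathbb E_{a,b}Z_{ab}^2$ are both $O(1/k)$. Summing over the $k^2$ terms,
$$k\,\mathbb E[f(\rho_{3k}-1)]=\tfrac12k^3t^2\Big(\mathbb E\big[\omega\,(a^\top Rb)\,\tilde q\big]+O(tk^{-5/2})\Big).$$
By (4), we can fix $t$ small enough that this is at least $c_1\sqrt k$, for an absolute $c_1>0$.

*Step 5: truncation.* Let $X_1=\sum_{k<i\le2k}\langle v,u_i\rangle^2$, and let $X_2$ be the same sum over $2k<i\le3k$. The second moment of $f(v)$ over the last $2k$ signs is at most $X_1X_2$.

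Given $v$, the two sums are independent and have mean at most $3$. Since $y\le(y-3)^2$ for $y\ge6$,
$$\mathbb E[X_1\mathbf 1\{X_1>6\}]\le\mathbb E\operatorname{Var}(X_1\mid v)\le\kappa/k.$$
So the event $\max(X_1,X_2)>6$ contributes at most $6\kappa/k$ to $\mathbb Ef^2$.

Off this event we use Bonami's inequality: a polynomial $f$ of degree two in random signs satisfies $\|f\|_p\le(p-1)\|f\|_2$ for $p\ge2$ [18, Chapter 9]. Take $p=\lceil2\log k\rceil$, $F=6ep$ and $\bar f=f\mathbf 1\{|f|\le F\}$. Then
$$k\,\mathbb E(f-\bar f)^2\le6\kappa+kF^2e^{-p}=O(B).$$
By (3) and Cauchy–Schwarz, $k\,\mathbb E[\bar f(\rho_{3k}-1)]\ge c_1\sqrt k-O(B)$. By (2) and (5), $\mathbb E\|T_{\bar f}\|_F^2=O(B)$. Substituting $\bar f/(4F)$ into (3) gives
$$e^3B\ge \frac{c_1\sqrt k}{4F}-O(B).$$
Hence $B=\Omega(\sqrt k/\log k)$. ∎

**Kernels of Arbitrary Rank**

*Proof of Theorem 1.* Bounded $k$ is handled by exhaustive search, and $\mathrm{OPT}=0$ if $\operatorname{rank}L<k$. Otherwise take $\mu$ from Fact 1. For $i\le k$ put $\tilde\lambda_i=\max(\lambda_i,\bar\lambda)$, so that $\Gamma=\prod_{i\le k}\tilde\lambda_i$. Define
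$$\Delta=\sum_{i\le k}(1-\lambda_i/\tilde\lambda_i)=\sum_{i>k}\lambda_i/\bar\lambda,\qquad s=\lfloor c_2\sqrt k/\log k\rfloor,$$
where $c_2>0$ is small. As in [3], we use the Schur concavity of elementary symmetric polynomials.

*Case $\Delta\ge s$.* The numbers $(\lambda_i/\bar\lambda)_{i>j}$ lie in $[0,1]$ and sum to $k-j$. Their largest $k-j$ sum to at most $k-j-s$. They are therefore majorized by the vector consisting of $k-j-s$ ones, $2s$ halves, and zeros. Hence
$$g(\mu)\ge\Gamma\binom{2s}s2^{-s}\ge\frac{2^s}{2s+1}\,\Gamma.$$
Since $\prod_i(1+\mu_i)\le e^k$, Lemma 1 finishes this case.

*Case $\Delta<s$.* Put $k'=k-2s$. The ratios $\lambda_i/\tilde\lambda_i$ are nonincreasing, so they are at least $1/2$ for $i\le k'$. Consequently $\prod_{i\le k'}\lambda_i\ge e^{-2s}\prod_{i\le k'}\tilde\lambda_i$.

Let $w_i$ be the projection of $D_i$ onto the top $k'$ eigenvectors of $X(\mu)$. Khachiyan's algorithm [17] finds, in polynomial time, $\mu'\ge0$ of sum $k'$ with
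$$w_i^\top\Big(\sum_l\mu'_lw_lw_l^\top\Big)^{-1}w_i\le1+1/k\quad\text{for all }i.$$
By AM–GM, $\mu'$ maximizes this matrix's determinant, among weights of sum $k'$, up to a factor $e$.

Set $\nu=\frac12(\mu/k+\mu'/k')$ and $W=k'\,\mathbb E_\nu ww^\top$. The vectors $W^{-1/2}w_i$ satisfy (1) in dimension $k'$. Log-concavity of the determinant gives $\det W\ge e^{-1-2s}\prod_{i\le k'}\lambda_i$. Proposition 2, with repetition, now yields $x\ge k'\nu/2\ge\mu/8$ such that
$$\frac{\det\sum_ix_iw_iw_i^\top}{\prod_i(1+x_i)}\ge\exp\big(-k+\Omega(\sqrt k/\log k)-O(s)\big)\prod_{i\le k'}\tilde\lambda_i .$$

In the eigenbasis, let $\Sigma$ be the Schur complement of the leading $k'\times k'$ block of $X(x)$. Since $X(x)\succeq X(\mu)/8$, we have $\Sigma\succeq\frac18\mathrm{diag}(\lambda_i)_{i>k'}$. Keeping only the principal minors that contain the leading block gives
$$g(x)\ge\det\Big(\sum_ix_iw_iw_i^\top\Big)\,8^{-2s}\,e_{2s}\big((\lambda_i)_{i>k'}\big).$$

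Decrease the entries with $i>k$ until $(\lambda_i)_{i>k'}$ has the same sum as $(\tilde\lambda_{k'+1},\dots,\tilde\lambda_k,0,\dots)$. It is then majorized by that vector, so the last factor is at least $\prod_{k'<i\le k}\tilde\lambda_i$. For small $c_2$, Lemma 1 and Fact 1 complete the proof. ∎

### A.2 Details of the Reduction

Fix $\varepsilon$, on which implicit constants may now depend. Let $\varphi$ be a 3CNF formula with $n$ clauses. We use two standard reductions.

**Fact 2** ([15]; see [13, Theorem 6]). *In polynomial time, $\varphi$ can be transformed into a 3CNF formula $\varphi'$ with $n'\le n\log^{c_0}n$ variables, each occurring a bounded number of times. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise every assignment violates $\Omega(n')$ clauses.*

By taking disjoint copies, we may assume $n'\ge n$.

**Fact 3** ([16], in the regular form of [12]). *For $0<s<1/2$, one can construct in time $n^{O(\log(1/s))}$ a biregular bipartite graph with maps $\pi_e:\Sigma\to\Sigma'$ on its edges, where $|\Sigma|,|\Sigma'|\le s^{-O(1)}$. An edge is satisfied by a labeling if $\pi_e$ maps its left label to its right label. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than an $s$ fraction.*

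**Volumes under Composition**

The expected squared volume of $m\le r$ independent uniform unit vectors in $\mathbb R^r$ is $P_r(m)=\prod_{j<m}(1-j/r)$. For a list $A$ of $m$ unit vectors in $\mathbb R^r$, define its *excess* by
$$\mathrm{ex}(A)=\log\frac{\mathrm{Vol}^2(A)}{P_r(m)}.$$
Put $\psi(z)=z+(1-z)\log(1-z)$. Comparing a sum with an integral gives
$$\mathrm{ex}(A)\le-\log P_r(m)\le r\psi(m/r),\qquad 2\psi(z)\le z^2+z^3. \tag{6}$$

For weights $z_\gamma\ge0$ on a set system of order $K$, define the *load* $\Lambda_z(u)=\sum_{\gamma:\,u\in V_\gamma}z_\gamma$. Its mean over uniform $u\in U$ is $\bar z=\frac1K\sum_\gamma z_\gamma$.

**Lemma 3.** *Compose a system of order $K$ with $\mathcal F\subset\mathbb R^r$, where $r\ge16$. Put $r'=Kr$, $\ell=\log(r'|\mathcal F'|)$ and $\eta=C|U|^3\ell/\sqrt r$, for a large absolute constant $C$. The following holds with probability $1-O(1/r')$.*

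*Let $A$ be any linearly independent list in $\mathcal F'$. Write it as the union of lists $Q_\gamma A_\gamma$, and set $z_\gamma=|A_\gamma|/r$. Then, for all nonnegative $y$ with the same support as $z$,*
$$\frac{\mathrm{ex}(A)}{r'}\le\frac1K\sum_\gamma\Big(\frac{\mathrm{ex}(A_\gamma)}r+z_\gamma\log\frac{z_\gamma}{y_\gamma}\Big)+\mathbb E_u\log(1-\bar z+\Lambda_y)+\eta .$$
*For $y=z$, the final $\eta$ can be replaced by $\eta\bar z^{3/2}$.*

*Proof.* Fix linearly independent lists $A_\gamma$ of total length $m\le r'$. Then $\mathrm{Vol}^2(A)=\Theta\prod_\gamma\mathrm{Vol}^2(A_\gamma)$, where $\Theta$ depends only on the spans of the lists $Q_\gamma A_\gamma$.

Let $w_1,\dots,w_m$ be independent, with $|A_\gamma|$ of them uniform on the unit sphere of $E_\gamma$. The spans of these groups have the same joint law as the spans above. By rotation invariance, the volumes of the groups are independent of the spans and of each other. So for $p\ge1$, Jensen's inequality gives
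$$\|\Theta\|_p\le\frac{\|\mathrm{Vol}^2(w_1,\dots,w_m)\|_p}{\prod_\gamma P_r(|A_\gamma|)}.$$
By Markov's inequality and (6), except with probability $e^{-m\ell}$,
$$\mathrm{ex}(A)\le\sum_\gamma\mathrm{ex}(A_\gamma)+r'\psi(\bar z)+\log\|\mathrm{Vol}^2(w_1,\dots,w_m)\|_p+\frac{m\ell}p. \tag{7}$$
We use at most two values of $p$ per list. There are at most $|\mathcal F'|^m$ lists of length $m$, so the total failure probability is $O(1/r')$.

*A potential.* If $w_j$ belongs to group $\gamma$, let $\Pi_j$ be the projection onto $E_\gamma$ and put $c_j=y_\gamma/z_\gamma$. Order the vectors so that $c_j$ is nondecreasing. Let $t=1-\bar z$. If this is zero, use $t>0$ and let $t\downarrow0$ at the end. Define
$$N_j=tI+\frac1r\sum_{i>j}c_i\Pi_i,\qquad \Phi_j=\mathrm{Vol}^2(w_1,\dots,w_j)\,\det\big(N_j|_{\{w_1,\dots,w_j\}^\perp}\big),$$
where the bar denotes compression to a subspace. Then
$$\log\Phi_0=r'\,\mathbb E_u\log(t+\Lambda_y),\qquad \Phi_m=t^{r'-m}\,\mathrm{Vol}^2(w_1,\dots,w_m).$$

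Condition on $w_1,\dots,w_{j-1}$. We may assume they are linearly independent, since otherwise all later potentials vanish. Let $T$ be the inverse of the compression of $N_j$ to their orthogonal complement, extended by zero. Then $T\preceq N_j^{-1}$. Regard $B=\frac{c_j}r\Pi_jT\Pi_j$ as an operator on $E_\gamma$. Schur complementation and the determinant lemma give
$$\frac{c_j\Phi_j}{\Phi_{j-1}}=\frac{r\,w_j^\top Bw_j}{\det(I+B)}. \tag{8}$$

Suppose the conditional $L^p$ norm of (8) is always at most $e^{-1+\delta_j}$, with $\delta_j$ deterministic. We have $r'\psi(\bar z)=m+(r'-m)\log(1-\bar z)$. Multiplying the conditional bounds and substituting into (7) therefore proves the claimed inequality, with error term
$$\frac1{r'}\Big(\sum_j\delta_j+\frac{m\ell}p\Big). \tag{9}$$

*General weights.* Let $p=\lceil\sqrt r\rceil$, and let $\zeta$ be a standard Gaussian vector in $E_\gamma$. The numerator of (8) is the conditional mean of $\zeta^\top B\zeta$ given the direction of $\zeta$. So its $L^p$ norm is at most
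$$\|\zeta^\top B\zeta\|_p\le\operatorname{tr}B+2p\|B\|,$$
where the inequality follows by repeated Gaussian integration by parts.

Also $\log\det(I+B)\ge\operatorname{tr}B/(1+\|B\|)$. Bounding the logarithm by its tangent at $1+\|B\|$, the norm of (8) is at most $\exp(-1+3p\|B\|)$. It is also at most $3p\le e^{-1+3p}$, because $\det(I+B)\ge1+\operatorname{tr}B$.

Let $n_j(u)$ count the indices $i>j$ whose set contains $u$. Our ordering gives $\|B\|\le\max_{u\in V_\gamma}1/n_j(u)$. Hence we may take
$$\delta_j=3p\sum_{u\in V_\gamma}\frac1{\max(1,n_j(u))},\qquad\text{so that}\qquad\sum_j\delta_j\le3p|U|(2+\log r').$$
Then (9) is $O(|U|\ell/\sqrt r)$, which proves the first claim. It also proves the second when $m>r/4$, since then $\bar z>1/(4K)$, and $K\le|U|$.

*Short lists.* Now let $y=z$ and $m\le r/4$. Then $\|N_j-I\|\le m/r$, so $T$ is within $O(m/r)$ of a projection of corank less than $m$. Consequently $\|rB\|\le4/3$ and $\|rB-I\|_F=O(\sqrt m)$.

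The traceless part $B_0$ of $rB$ satisfies $\|B_0\|\le4/3$ and $\|B_0\|_F=O(\sqrt m)$. We also have $\log\det(I+B)\ge\operatorname{tr}B-\frac12\operatorname{tr}B^2\ge\operatorname{tr}B-1/r$. Using $\log x\le x-1$, the logarithm of (8) is at most $-1+1/r+w_j^\top B_0w_j$.

Take $p=r/(8\sqrt m)\ge1$. The same Gaussian comparison gives
$$\mathbb E\,e^{pw_j^\top B_0w_j}\le\det(I-2pB_0/r)^{-1/2}\le\exp\big(2p^2\|B_0\|_F^2/r^2\big).$$
So we may take $\delta_j=O(\sqrt m/r)$. Then (9) is $O(\ell m^{3/2}/(rr'))\le\eta\bar z^{3/2}$. ∎

**The Initial Set System**

**Lemma 4.** *For $0<\tau<1/2$, one can construct in randomized time $n^{O(\log(1/\tau))}$ a set system, of some order $K_0$, that tiles if $\varphi$ is satisfiable. If $\varphi$ is unsatisfiable, the following holds with probability $1-o(1)$. For all $z_\gamma\in[0,1]$ with $\bar z\le1$, the weights $y_\gamma=z_\gamma/(1-z_\gamma+\tau)$ satisfy*
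$$\frac1{K_0}\sum_\gamma\Big(\psi(z_\gamma)+z_\gamma\log\frac{z_\gamma}{y_\gamma}\Big)+\mathbb E_u\log(1-\bar z+\Lambda_y)\le O(\tau).$$

*Proof.* Apply Fact 3 with $s=\tau^5$. Let $K_0$ be the number of left vertices and $d$ the right degree. Identify the edges at each right vertex with $\mathbb Z_d$.

Draw $O(d|\Sigma'|\tau^{-4}\log n)$ random maps $\Sigma'\to\mathbb Z_d$, and let $\mathcal H$ consist of all their shifts by constants. With probability $1-o(1)$,
$$\Big|\mathbb E_{H\in\mathcal H}\prod_\beta\phi_\beta(H(\beta))-\prod_\beta\mathbb E_e\phi_\beta(e)\Big|\le\tau^2\quad\text{for all }\phi_\beta:\mathbb Z_d\to[0,1]. \tag{10}$$
Indeed, by multilinearity it suffices to check the $2^{d|\Sigma'|}$ Boolean choices, and Hoeffding's inequality covers these.

The universe consists of pairs $(T,H)$, with $T$ a right vertex and $H\in\mathcal H$. For a left vertex $S$ and a label $\alpha$, put $(T,H)$ in $V_{S,\alpha}$ when $e=ST$ is an edge and $H(\pi_e(\alpha))=e$. Every set has density $1/K_0$, and a satisfying labeling gives a tiling.

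Suppose $\varphi$ is unsatisfiable. For $e=ST$, write $y_e(\beta)=\sum_{\alpha:\,\pi_e(\alpha)=\beta}y_{S,\alpha}$. The load at $(T,H)$ is then $\sum_\beta y_{H(\beta)}(\beta)$. We claim that
$$\mathbb E_T\max_\beta\mathbb E_{e\ni T}\min(1,y_e(\beta))\le2\tau^2. \tag{11}$$
The total weight at a left vertex has mean at most $1/\tau$, so it exceeds $\tau^{-3}$ on at most a $\tau^2$ fraction of them. Label each other $S$ at random, choosing $\alpha$ with probability at least $\tau^3y_{S,\alpha}$. Label each $T$ by its maximizing $\beta$. By soundness, these other left vertices contribute at most $\tau^{-3}s=\tau^2$ to (11), which proves the claim.

Fix $T$ and $x>0$. Let $q_\beta=\mathbb E_{e\ni T}(1-e^{-xy_e(\beta)})$, $Q=\sum_\beta q_\beta$ and $q^*=\max_\beta q_\beta$. We have $\prod_\beta(1-q_\beta)\ge e^{-Q}-2q^*$. This is trivial if $q^*>1/2$, and otherwise follows from $\prod_\beta(1-q_\beta)\ge e^{-(1+q^*)Q}$. By (11), $\mathbb E_Tq^*\le2\tau^2\max(1,x)$.

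Write $W=1-\bar z+\Lambda_y$. Using (10) and convexity of the exponential, we get
$$\mathbb E(e^{-x}-e^{-xW})\le e^{-x}(\mathbb E_TQ-x\bar z)+5\tau^2\max(1,x).$$
Integrate this against $dx/x$ over $[\tau^2,1/\tau]$. The last term contributes $O(\tau)$.

Outside this interval, compare the left side directly with the first term on the right. After division by $x$, their difference is at most $2+1/\tau$ for $x<\tau^2$, and at most $2e^{-x}$ for $x>1/\tau$. These ranges also contribute $O(\tau)$. The identity $\log W=\int_0^\infty(e^{-x}-e^{-xW})\,dx/x$ now gives
$$\mathbb E\log W\le\mathbb E_e\sum_\beta\log(1+y_e(\beta))-\bar z+O(\tau)\le\frac1{K_0}\sum_\gamma\big(\log(1+y_\gamma)-z_\gamma\big)+O(\tau).$$

Finally, $\chi(x)=x\log(1+\tau/x)$ is concave with $\chi(0)=0$. Hence, for $y=z/(1-z+\tau)$,
$$\psi(z)+z\log(z/y)+\log(1+y)-z=\chi(1)-\chi(1-z)\le z\chi(1)\le\tau z.$$
Summing over $\gamma$ proves the lemma. ∎

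**The Repeated Set System**

Put $\alpha=\varepsilon/2$. Choose an integer $R$ with $(1+\alpha)^R\ge2/\alpha$, and set
$$w=2R+2,\qquad\delta=\log^{-c_0-3}n,\qquad t=\lceil\delta^{-w}\log n'\rceil,\qquad K=\lceil t^{4/\alpha}\rceil,\qquad\rho=\frac{K^{\varepsilon-1}}{100}.$$
Thus $K$ is polylogarithmic in $n$, and $t^3K^\alpha=o(\rho K)$.

Choose sets $S_1,\dots,S_K$ of variables of $\varphi'$, including each variable in each set independently with probability $\delta$. Write $S_J=\bigcap_{i\in J}S_i$ and $\Delta=(n')^{2/3}$. With probability $1-o(1)$, every $|S_i|\le2\delta n'$ and the following hold.

- **(C1)** For any $t$ disjoint nonempty sets $J\subseteq[K]$ of size at most $w$, the sets $S_J$ cover all but $\Delta$ variables.
- **(C2)** For any $t$ of the sets $S_i$, all but $\Delta$ clauses lie inside one of them.

Indeed, in each case the expected number missed is $O(1)$. The bounded differences inequality gives failure probability $\exp(-\Omega((n')^{1/3}))$, and there are only $2^{\mathrm{polylog}\,n}$ cases.

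A *label* for $i$ is an assignment to $S_i$ that satisfies all clauses inside $S_i$. Give one label to each index in some subset of $[K]$. Join two indices when their labels disagree on at most $\Delta$ common variables. The next lemma is a variant of the agreement theorem of [13].

**Lemma 5.** *Suppose $\varphi$ is unsatisfiable and (C1), (C2) hold. Then every such graph has an orientation with outdegrees $O(t^3K^\alpha)$.*

*Proof.* Call two indices *close* if their labels disagree on at most $(tw+1)\Delta$ variables. No $t$ indices are pairwise close. Otherwise, by (C2), merging their labels would give an assignment violating only $O(t^3\Delta)=o(n')$ clauses.

A pair that is not close has fewer than $t$ internally disjoint paths of length at most $w$. To see this, apply (C1) to the interiors of $t$ such paths. All but $\Delta$ of the disagreements between the endpoints would be disagreements along one of at most $tw$ edges, making the pair close. So at most $tw$ interior vertices meet all such paths.

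Let $g_0=C_\alpha t^3$, for a large constant $C_\alpha$. Suppose some nonempty set of $v$ vertices spans at least $g_0v^{1+\alpha}$ edges, and take a smallest such set. By minimality, its minimum degree is at least $g_0v^\alpha$.

Choose $\lceil4^{1/\alpha}tv^{\alpha/2}\rceil$ of its vertices as sources. Delete the sources, together with the separating vertices of each pair of sources that is not close. This removes at most $g_0v^\alpha/2$ vertices. So every vertex, including every source, keeps at least $g_0v^\alpha/2$ neighbors in the remaining graph.

In that graph, the closed neighborhood $X^+$ of a set $X$ spans at least $g_0|X|v^\alpha/4$ edges. Minimality gives $|X^+|^{1+\alpha}\ge|X|v^\alpha/4$, that is,
$$\log\frac v{|X^+|}\le\frac{\log(v/|X|)+\log4}{1+\alpha}.$$
Every ball of radius $R$ therefore has at least $4^{-1/\alpha}v^{1-\alpha/2}$ vertices.

Take one such ball around a neighbor of each source. Some vertex lies in $t$ of these balls. The corresponding sources are pairwise joined by paths of length at most $w$ whose interiors avoid the deleted vertices. They are thus pairwise close, a contradiction.

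Hence every subgraph has a vertex of degree at most $2g_0K^\alpha$. Repeatedly removing such a vertex gives the orientation. ∎

We now define the system. Draw $O(n'K^6)$ random maps from the assignments of the sets $S_J$, $1\le|J|\le3$, to $\mathbb Z_3$. Let $\mathcal H$ consist of all their shifts. Each value of a random $H\in\mathcal H$ is exactly uniform. By Hoeffding's inequality, with probability $1-o(1)$, all joint probabilities of two values are within $K^{-3}/9$ of $1/9$.

Let $U=[K]^3\times\mathcal H$, and index the entries of a triple $J$ by $\mathbb Z_3$. For a label $x$ of $i$, define
$$V_{i,x}=\{(J,H):\ i\in J\ \text{ and }\ J_{H(x|_{S_J})}=i\}.$$
Every set has density $1/K$. The restrictions of a satisfying assignment give a tiling.

**Lemma 6.** *Suppose $\varphi$ is unsatisfiable and the sampling events above hold. For weights $z\ge0$, put $Q=\frac1K\sum_\gamma z_\gamma^2$. Then*
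$$\operatorname{Var}\Lambda_z\ge\tfrac23Q-5\rho\bar z^2, \tag{12}$$
$$\operatorname{Var}\Lambda_z\ge(1-4\rho)Q-\tfrac49\bar z^2. \tag{13}$$

*Proof.* Let $Z_i=\sum_xz_{i,x}$. Over uniform $i$, it has mean $\bar z$ and some variance $s^2$, with $s^2\ge Q-\bar z^2$.

Given $J$, let $z_i(\beta)$ be the total weight of the labels of $i$ that restrict to $\beta$ on $S_J$. The load is $\sum_\beta z_{J_{H(\beta)}}(\beta)$. Its conditional mean is $\frac13\sum_aZ_{J_a}$, which has variance $s^2/3$.

Up to an error of at most $(3K\bar z)^2K^{-3}/9\le\rho\bar z^2$, its conditional variance is
$$\sum_\beta\Big(\frac29\sum_az_{J_a}(\beta)^2-\frac19\sum_{a\ne a'}z_{J_a}(\beta)z_{J_{a'}}(\beta)\Big).$$
Therefore
$$\operatorname{Var}\Lambda_z\ge\tfrac13s^2+\tfrac23Q-\tfrac23\mathcal A-\rho\bar z^2,\qquad \mathcal A=\mathbb E_{J=(i,j,l)}\sum_\beta z_i(\beta)z_j(\beta).$$

For each $i$ with $Z_i>0$, independently draw a label with probabilities $z_{i,x}/Z_i$, and form the graph of Lemma 5. By (C1), two nonadjacent labels agree on $S_i\cap S_j\cap S_l$ for fewer than $t\le\rho K$ values of $l$. Such pairs contribute at most $\rho\bar z^2$ to $\mathcal A$.

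Add loops to account for $i=j$, and orient the graph with outdegrees at most $\rho K$. By Cauchy–Schwarz, the $Z_j$ in any out-neighborhood sum to at most $K(\rho\bar z+\sqrt\rho\,s)$. Hence $\mathcal A\le3\rho\bar z^2+2\sqrt\rho\,s\bar z$, and
$$\operatorname{Var}\Lambda_z\ge\tfrac13s^2+\tfrac23Q-3\rho\bar z^2-\tfrac43\sqrt\rho\,s\bar z.$$
For (12), use $\frac43\sqrt\rho\,s\bar z\le\frac13s^2+\frac43\rho\bar z^2$. For (13), use $\frac43\sqrt\rho\,s\bar z\le4\rho s^2+\frac19\bar z^2$, followed by $s^2\ge Q-\bar z^2$. ∎

**One Round of the Recursion**

For $\mathcal F\subset\mathbb R^r$ and $z\in\{0,1/r,\dots,1\}$, let $G(z)$ be the maximum of $2\,\mathrm{ex}(A)/r$ over lists of $zr$ vectors from $\mathcal F$. Call $\mathcal F$ *$b$-sound* if, for all such $z$,
$$\text{(a)}\quad G(z)\le\tfrac12z^2+bz,\qquad\qquad\text{(b)}\quad G(z)\le K\sqrt b\,z^{3/2}.$$

**Lemma 7.** *Let $\mathcal F$ be $b$-sound, with $b\le K^{-6}$. Compose it with the system of Lemma 6, and suppose the conclusion of Lemma 3 holds with $\eta^2\le\rho b$. Then $\mathcal F'$ is $100\rho b$-sound.*

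*Proof.* Let $G'$ be the function associated with $\mathcal F'$. Take a maximizing list, which we may assume is linearly independent, and let $z$ be its weights. Apply Lemma 3 with $y=z$, together with
$$\log x\le x-1-\frac{(x-1)^2}{2\max(1,x)}\qquad\text{and}\qquad\Lambda_z\le K\bar z.$$
This gives
$$G'(\bar z)-2\eta\bar z^{3/2}\le\frac1K\sum_\gamma G(z_\gamma)-\frac{\operatorname{Var}\Lambda_z}{1+K\bar z}. \tag{14}$$

*Property (b).* Put $\theta=K\sqrt b\le K^{-2}$. By (b) and Cauchy–Schwarz, the first term on the right of (14) is at most $\theta\sqrt{Q\bar z}$. We show that the left side is at most $9\theta\sqrt\rho\,\bar z^{3/2}$.

This is immediate if $Q\le75\rho\bar z^2$. Otherwise (12) gives $\operatorname{Var}\Lambda_z\ge\frac35Q$, and there are two cases.

- If $K\bar z\le1/5$, the variance term is at least $Q/2$. By (a), the left side is then at most $b\bar z$. By (6), it is also at most $2\bar z^2$. So it is at most $\sqrt{2b}\,\bar z^{3/2}$.
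- If $K\bar z>1/5$, the left side is at most
$$\theta\sqrt{Q\bar z}-\frac{Q}{10K\bar z}\le\tfrac52K\theta^2\bar z^2\le\frac{5\theta}{2K}\bar z^{3/2}.$$

Both bounds suffice, because $\rho\ge1/K$. Since $2\eta\le\theta\sqrt\rho$, we obtain $G'(\bar z)\le K\sqrt{100\rho b}\,\bar z^{3/2}$.

*Property (a).* If $\bar z\ge4\theta^2$, the bound just proved gives $G'(\bar z)\le\bar z^2/2$. Otherwise $z_\gamma\le K\bar z\le4K^{-3}\le\rho$ for all $\gamma$. Then (13) and (14) give
$$G'(\bar z)\le\frac1K\sum_\gamma\big[G(z_\gamma)-(1-5\rho)z_\gamma^2\big]+\tfrac49\bar z^2+2\eta\bar z^{3/2}.$$
If $z_\gamma>4b$, the bracket is nonpositive by (a). If $z_\gamma\le4b$, it is at most $6\rho z_\gamma^2\le24\rho bz_\gamma$ by (6). Finally, $2\eta\bar z^{3/2}\le\bar z^2/18+18\eta^2\bar z$. Altogether, $G'(\bar z)\le\frac12\bar z^2+42\rho b\bar z$. ∎

**Completing the Reduction**

*Proof of Theorem 2.* Let $b_0=K^{-6}$. Compose the system of Lemma 4, for $\tau=K^{-13}$, with the standard basis of $\mathbb R^r$. Choose $r$ to be a multiple of both universe sizes, large enough that this composition has $\eta\le\tau$ and
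$$r\ge C^2|U|^6n^2K^7.$$
Here $U$ is the universe of the repeated system. The resulting family $\mathcal F_0$ can be taken to have size and dimension $r_0$ at most $\exp(O(\log n\log\log n))$.

Now compose $J=\lceil\log^2n\rceil$ times with the repeated system, using fresh isometries each time. This gives $\mathcal F_1,\dots,\mathcal F_J$. Let $L$ be the Gram matrix of $\mathcal F_J$, and let $k=r_0K^J$ be the dimension of these vectors. Then $r_0=k^{o(1)}$ and
$$\log N\le O(\log n\log\log n)+J(\log K+2\delta n')=O(n/\log n).$$
The construction takes time $2^{o(n)}$.

If $\varphi$ is satisfiable, both systems tile. So $\mathcal F_J$ contains an orthonormal basis, and $\mathrm{OPT}=1$.

Suppose $\varphi$ is unsatisfiable. All the sampling events hold together with probability $1-o(1)$. By Lemma 3, Lemma 4 and (6), the family $\mathcal F_0$ has
$$G(z)\le\min(2z^2,O(\tau))\le\min(2z^2,b_0z)\le\sqrt{2b_0}\,z^{3/2}.$$
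So $\mathcal F_0$ is $b_0$-sound.

Put $b_i=b_0K^{-(1-\varepsilon)i}$, so that $b_{i+1}=100\rho b_i$. When $\mathcal F_i$ is composed we have $\ell\le n$, and hence $\eta^2\le K^{-7-i}\le\rho b_i$. By Lemma 7 and induction, each $\mathcal F_i$ is $b_i$-sound. Property (b) at $z=1$ bounds the excess of any $k$ vectors of $\mathcal F_J$ by
$$\tfrac12kK\sqrt{b_J}\le k\,(k/r_0)^{-(1-\varepsilon)/2}=k^{1/2+\varepsilon/2+o(1)}.$$
Since $P_k(k)=k!/k^k$, it follows that
$$\mathrm{OPT}\le\exp\big(-k+k^{1/2+\varepsilon/2+o(1)}\big).$$

Generating the vectors to $k^2$ bits makes $L$ rational, keeps its rank at most $k$, and changes every $k\times k$ minor by $o(e^{-k})$. An algorithm with ratio $\exp(k-k^{1/2+\varepsilon})$ would distinguish the two cases. It would thus decide $\varphi$ in randomized time $2^{o(n)}$, contradicting the randomized ETH. ∎
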